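# Generic solvability of the risk sensitive Bellman equation for all risk factors under minorization and domination conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider long run risk sensitive control with a bounded continuous cost, a locally compact state space and a compact control set. The transition laws are continuous in total variation and satisfy an accessible minorization and a local domination condition. Neither a Lyapunov condition nor small risk is assumed. Suppose that the transition laws fall into countably many comparability classes, as they do in every irreducible denumerable model with finitely many actions. Then, for a dense $G_\delta$ set of costs, the Bellman equation has a solution for every risk factor $\gamma>0$. Without the countability condition the same holds for all $\gamma$ outside a meagre null set. This exceptional set cannot be removed: in a globally minorized example it has Hausdorff dimension one for a whole ball of costs. The solutions give controls that are optimal among all admissible ones under a simultaneous Doeblin condition, and also under recurrence alone when the cost has a limit at infinity.

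**Key words:** risk sensitive control, Bellman equation, minorization, splitting, large risk factor, Baire category

**AMS subject classification:** primary: 93E20; secondary: 60J05, 90C40, 54E52

## 1 Introduction

Let $(x_n)$ be a controlled Markov process on a locally compact separable metric space $E$, with transition laws $P^a(x,\cdot)$ indexed by a compact metric space $U$. A control $(a_n)$ is admissible if $a_n$ is a Borel function of $x_0,\dots,x_n$. Stationary controls $a_n=u(x_n)$ are identified with Borel maps $u:E\to U$ and form the class $\mathcal U_s$. Let $C_b$ be the space of bounded continuous functions on $E\times U$ with the supremum norm. For $c\in C_b$ and a risk factor $\gamma>0$ the functional to be minimized is

$$J_x^\gamma((a_n))=\limsup_{t\to\infty}\frac1t\ln E_x^{(a_n)}\exp\Big\{\gamma\sum_{i=0}^{t-1}c(x_i,a_i)\Big\}.\tag{1}$$

The associated Bellman equation, for a number $\lambda$ and a Borel function $w:E\to\mathbb R$, is

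$$e^{w(x)}=\min_{a\in U}\Big[e^{\gamma c(x,a)-\lambda}\int_Ee^{w(y)}P^a(x,dy)\Big],\qquad x\in E.\tag{2}$$

The following four assumptions hold throughout.

**(A1)** There are a probability measure $\nu$ and a Borel function $s:E\times U\to[0,1]$, continuous in $a$, such that $P^a(x,\cdot)\ge s(x,a)\nu$.

**(A2)** $\sum_{k\ge0}E_x^u\,s(x_k,u(x_k))>0$ for all $x\in E$ and $u\in\mathcal U_s$.

**(A3)** The map $(x,a)\mapsto P^a(x,\cdot)$ is continuous in total variation.

**(A4)** Put $\nu_n^u=\sum_{k=0}^nP_\nu^u\{x_k\in\cdot\}$. For each compact $K$ there are $n$ and $M$ such that, for all $u\in\mathcal U_s$ and $x\in K$, we have $P^a(x,\cdot)\le M\nu_n^u$ for some $a\in U$.

The main theorem uses one more.

**(A5)** There is a countable family $\mathcal M$ of probability measures such that for each $(x,a)$ one can find $\mu\in\mathcal M$, $n$ and $M$ with
$$P^a(x,\cdot)\le M\mu,\qquad \mu\le M\big(P^a(x,\cdot)+\nu_n^u\big)\quad\text{for all }u\in\mathcal U_s.$$

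Call two measures comparable if each is bounded by a multiple of the other. Then (A5) holds whenever the laws $P^a(x,\cdot)$ form countably many comparability classes. All five assumptions hold for denumerable models with finitely many actions that are irreducible under each stationary control. They also hold for the additive noise models on $\mathbb R^d$ described in Section 6.

Di Masi and Stettner solved (2) for every $\gamma$ when the ratios of transition densities are uniformly bounded [6], and for small $\gamma$ under uniform ergodicity [7]. Our starting point is their paper [8], which uses splitting under a minorization with $s=\beta1_C$ and a recurrent set $C$. Its exponential moment assumptions are verified there for small $\gamma$. Other existence results use Lyapunov conditions tied to the size of $\gamma c$, or costs that penalize large states [2], [3], [14].

Some restriction is necessary. Pitera and Stettner [12] found the sharp bound on the span of $\gamma c$ that guarantees a bounded solution for all uncontrolled chains with a given mixing constant. Cavazos-Cadena [4] showed that the optimality inequality can be strict for a bounded cost in a communicating denumerable model with the simultaneous Doeblin property. For large $\gamma$ one therefore usually settles for the inequality, as in [4] and [10].

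We show that the restriction on $\gamma$ can be exchanged for the removal of a meagre set of costs.

* Under (A1)–(A5), for a dense $G_\delta$ set of costs, (2) is solvable **for every $\gamma>0$** (Theorem 1).
* Under (A1)–(A4), for a dense $G_\delta$ set of costs, it is solvable for all $\gamma$ outside a meagre Lebesgue null set (Theorem 2).
* There are a model satisfying (A1)–(A4) and a ball of costs for each of which (2) fails on a set of risk factors of Hausdorff dimension one (Theorem 3).

The constant $\lambda$ that we obtain is always a lower bound for (1). It is the optimal value, attained by any Borel minimizer in (2), under a simultaneous Doeblin condition. The same is true if a compact set is recurrent and $c$ has a limit at infinity (Proposition 1). The theorems concern generic costs, and (A4), (A5) are not assumed in [8], so they do not contain the small risk theorem of that paper.

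The closest result is a linear one. Cyr and Sarig [5] proved that potentials with a spectral gap are open and dense for countable Markov shifts. From the linear theory we take the idea of testing the principal eigenvalue by local perturbations (see also [1], [15]), as well as the regenerative construction of eigenfunctions [8], [11]. In the linear case the eigenvalue is a convex function of the cost, and a gap at infinity forces solvability. Minimization over controls destroys convexity, and Theorem 3 shows that this implication then fails. The proof of Theorem 1 therefore works with a separate family of critical values for each measure in $\mathcal M$.

## 2 Splitting of the Bellman operator

For $u\in\mathcal U_s$ write $g_u(x)=g(x,u(x))$, and define $s_u$ and $P^u$ in the same way. We regard $C_c(E)$ as a subspace of $C_b$. Fix an increasing sequence $\varphi_N\in C_c(E)$ with $0\le\varphi_N\le1$, such that on each compact set $\varphi_N=1$ for large $N$.

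We repeatedly use the following standard fact [13]. Let $h_n\ge0$ be Borel functions on $E\times U$, continuous in $a$ and increasing to $h\le\infty$. Then $\min_ah_n(x,a)\uparrow\min_ah(x,a)$, and the last minimum is attained at $a=u(x)$ for some $u\in\mathcal U_s$. We call such a $u$ a selector.

**Lemma 1.** *Under (A1)–(A3), for each compact $K$ there are $n$ and $\kappa>0$ such that*
$$\sum_{k=0}^n(P^u)^ks_u(x)\ge\kappa\qquad\text{for all }x\in K,\ u\in\mathcal U_s.\tag{3}$$

*Proof.* Let $h_0=0$ and $h_{n+1}(x)=\min_a[s(x,a)+P^ah_n(x)]$. By induction $h_{n+1}$ is at most the left side of (3), for every $u$. The increasing limit $h$ satisfies $h=s_v+P^vh$ for a selector $v$, so $h>0$ everywhere by (A2). The continuous functions $(x,a)\mapsto P^ah_n(x)$ thus increase to a strictly positive limit. By compactness one of them is bounded below by some $\kappa>0$ on $K\times U$. Then $h_{n+1}\ge\kappa$ on $K$. □

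Let $Q^a(x,\cdot)=P^a(x,\cdot)-s(x,a)\nu$. For $g\in C_b$ and Borel $V:E\to[0,\infty]$ put
$$T_gV(x)=\min_ae^{g(x,a)}P^aV(x),\qquad S_gV(x)=\min_ae^{g(x,a)}\big[Q^aV(x)+s(x,a)\big].$$
These operators agree on functions with $\nu(V)=1$. Equation (2) says that $T_{\gamma c-\lambda}e^w=e^w$. Define the increasing limit
$$R_g=\lim_{k\to\infty}S_g^k0.$$
It represents the least expected exponential cost of the split process up to its first regeneration, with paths that never regenerate contributing zero. Only the analytic definition is used below.

**Lemma 2.**

(i) *$S_gR_g=R_g$. If $T_gV\le V$ and $\nu(V)=1$, then $R_g\le V$.*

(ii) *$R_g$ is nondecreasing in $g$, $R_g\le1$ for $g\le0$, and $R_{g+t}\ge e^tR_g$ for $t\ge0$.*

(iii) *$\inf_KR_g>0$ for every set $K$ on which (3) holds, and in particular for compact $K$.*

(iv) *If $g_n\to g$ locally uniformly and $\sup_n\|g_n\|<\infty$, then $R_g\le\liminf_nR_{g_n}$.*

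*Proof.* The fixed point property follows by monotone convergence. The rest of (i) and (ii) follows by induction on the iterates $S_g^k0$.

For (iii), take a selector $u$ in $S_gR_g=R_g$. Iteration gives
$$R_g\ge e^{-(n+1)\|g\|}\sum_{j=0}^n(Q^u)^js_u.$$
Since $P^uW\le Q^uW+s_u$ for $0\le W\le1$, induction also gives $(P^u)^ks_u\le\sum_{j=0}^k(Q^u)^js_u$. The displayed sum is therefore at least $\kappa/(n+1)$ on $K$.

For (iv), the set $\{P^a(x,\cdot):a\in U\}$ is compact in total variation. Hence bounded pointwise convergence $W_n\to W$ implies $\sup_aP^a|W_n-W|(x)\to0$. By induction, $S_{g_n}^k0\to S_g^k0$ boundedly and pointwise for each $k$. Thus $\liminf_nR_{g_n}\ge S_g^k0$, and we let $k\to\infty$. □

**Lemma 3.** *Suppose $\nu(R_g)\le1$, and let $u$ be a selector in $S_gR_g=R_g$. Then $\nu_n^u(R_g)<\infty$ for all $n$. On each compact set, $R_g$ is bounded by a constant depending only on that set and on an upper bound for $\|g\|$. Moreover,*
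$$R_g=e^{g_u}P^uR_g+(1-\nu(R_g))\,e^{g_u}s_u.\tag{4}$$

*Proof.* Identity (4) holds in $[0,\infty]$ by the definition of $Q^a$. It implies $P^uR_g\le e^{\|g\|}R_g$, so $\nu_n^u(R_g)\le(n+1)e^{n\|g\|}$. For $x$ in a compact set and $a$ as in (A4),
$$R_g(x)\le e^{\|g\|}\big(P^aR_g(x)+1\big)\le e^{\|g\|}\big(M(n+1)e^{n\|g\|}+1\big).\qquad\square$$

## 3 Critical values and optimality

For a probability measure $\mu$, an integer $j\ge1$ and $f\in C_b$ let
$$\mathcal G_{\mu,j}=\{g\in C_b:\ \nu(R_g)\le1,\ \mu(R_g)\le j\},\qquad \lambda_{\mu,j}(f)=\inf\{\lambda:\ f-\lambda\in\mathcal G_{\mu,j}\}.$$
The *critical value* of $f$ is $\lambda(f):=\lambda_{\nu,1}(f)$.

**Lemma 4.** *The functional $\lambda_{\mu,j}$ is finite, nondecreasing and 1-Lipschitz, and $f-\lambda\in\mathcal G_{\mu,j}$ if and only if $\lambda\ge\lambda_{\mu,j}(f)$. For $c\in C_b$ and $\varepsilon>0$,*
$$\lambda_{\mu,j}\big(\gamma(c+\varepsilon\varphi_N)\big)\ \uparrow\ \lambda_{\mu,j}(\gamma c)+\gamma\varepsilon\qquad(N\to\infty),\tag{5}$$
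*uniformly for $\gamma$ in compact subsets of $(0,\infty)$.*

*Proof.* By Lemma 2(ii), $\mathcal G_{\mu,j}$ is closed downwards and contains every $g\le0$. By Lemma 2(ii),(iii), $\nu(R_{f-\lambda})\to\infty$ as $\lambda\to-\infty$. By Lemma 2(iv) and Fatou's lemma, $\mathcal G_{\mu,j}$ is closed under bounded locally uniform limits. Together with $\lambda_{\mu,j}(f+t)=\lambda_{\mu,j}(f)+t$, these facts prove the first sentence.

The left side of (5) increases to some $\lambda'\le\lambda_{\mu,j}(\gamma c)+\gamma\varepsilon$. All the functions $\gamma(c+\varepsilon\varphi_N)-\lambda'$ belong to $\mathcal G_{\mu,j}$. So does their limit $\gamma c+\gamma\varepsilon-\lambda'$, which gives the opposite inequality. Uniformity follows from Dini's theorem. □

To identify $\lambda(\gamma c)$ with the optimal value we use either of two conditions.

**(B1)** Inequality (3) holds with $K=E$, for some $n$ and $\kappa>0$.

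**(B2)** Some compact set $C$ is reached almost surely from every state under every stationary control, and $c(x,a)$ tends to a constant as $x\to\infty$, uniformly in $a$.

Condition (B1) is a simultaneous Doeblin condition. It holds if $\inf s>0$. It also holds if $s=\beta1_C$ with $\beta>0$ and the mean hitting times of $C$ are bounded in $x$ and $u$.

**Proposition 1.** *Let $c\in C_b$ and $\gamma>0$.*

(a) *$J_x^\gamma((a_n))\ge\lambda(\gamma c)$ for every $x$ and every admissible control, even with $\liminf$ in (1).*

(b) *Every solution of (2) has $\lambda\ge\lambda(\gamma c)$.*

(c) *Assume (B1) or (B2). If $u\in\mathcal U_s$ and a Borel function $V:E\to(0,\infty)$ satisfy $e^{\gamma c_u-\lambda(\gamma c)}P^uV\le V$, then $J_x^\gamma(u)=\lambda(\gamma c)$ for all $x$.*

*Proof.* (a) Take $\lambda<\lambda(\gamma c)$ and $g=\gamma c-\lambda$. Then $\nu(R_g)>1$. For large $k$ the bounded function $W=S_g^k0$ satisfies $\nu(W)\ge1$ and $W(x)>0$. Hence $T_gW\ge S_gW\ge W$. Under any admissible control it follows that
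$$\|W\|\,E_x\exp\Big\{\sum_{i<t}g(x_i,a_i)\Big\}\ge W(x).$$
Let $t\to\infty$ and then $\lambda\uparrow\lambda(\gamma c)$.

(b) Suppose that $e^{g_u}P^uV\le V$ with $0<V<\infty$. Then
$$V\ge e^{-(k+1)\|g\|}\,\nu(V)\,(P^u)^ks_u\qquad\text{for all }k,$$
so $\nu(V)<\infty$ by (A2). Lemma 2(i) gives
$$V\ge\nu(V)R_g,\qquad \nu(R_g)\le1.\tag{6}$$
Apply this to $V=e^w$, $g=\gamma c-\lambda$ and a selector in (2).

(c) Let $g=\gamma c-\lambda(\gamma c)$ and $Z_t=\exp\sum_{i<t}g_u(x_i)$. Then $E_x^u[Z_tV(x_t)]\le V(x)$. By (a), it suffices to show that $E_x^uZ_t$ grows subexponentially. This is immediate if $\inf V>0$, which is the case under (B1) by (6) and Lemma 2(iii).

Under (B2), let $g_\infty$ be the limit of $g$ at infinity. If $g_\infty>0$, choose a compact $K\supset C$ outside which $g\ge0$. Then $P^uV\le V$ off $K$. Optional stopping at the hitting time of $K$ gives $V\ge\inf_KV>0$ everywhere.

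If $g_\infty\le0$, fix $\varepsilon>0$ and a compact $K$ outside which $g\le\varepsilon$. With $b=\inf_KV>0$ we have $E_x^u[Z_k1_K(x_k)]\le V(x)/b$. Decomposing according to the last visit to $K$ before time $t$, we obtain
$$E_x^uZ_t\le e^{\varepsilon t}\big(1+t\,e^{\|g\|}V(x)/b\big).$$
Since $\varepsilon$ is arbitrary, the proof is complete. □

**Remark 1.** By (4), part (c) applies to $V=R_{\gamma c-\lambda(\gamma c)}$. So under (B1) or (B2) an optimal stationary control exists for every $\gamma$, whether or not (2) is solvable. For denumerable models with the simultaneous Doeblin property this is due to Cavazos-Cadena [4].

## 4 Approximation by recurrent costs

Put
$$\theta(f)=\nu\big(R_{f-\lambda(f)}\big)\in(0,1],$$
and call $f$ *recurrent* if $\theta(f)=1$. This is the optimized form of the cycle equation of [8]. If $\gamma c$ is recurrent, then
$$\lambda=\lambda(\gamma c),\qquad w=\ln R_{\gamma c-\lambda(\gamma c)}\tag{7}$$
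solve (2), because $S_g$ and $T_g$ agree on functions of $\nu$-integral one. By Lemmas 2(iv) and 4, $\theta$ is lower semicontinuous on $C_b$.

The next lemma is a controlled counterpart of the relation between recurrence and strict monotonicity of the principal eigenvalue, studied for diffusions in [1].

**Lemma 5.** *If $\theta(f)<1$, then for each $N$ we have $\lambda(f+t\varphi_N)=\lambda(f)$ for all sufficiently small $t>0$.*

*Proof.* Let $g=f-\lambda(f)$, let $u$ be as in Lemma 3, and write $\Pi=e^{g_u}P^u$. Take $n$ from Lemma 1 for $K=\operatorname{supp}\varphi_N$, and set $V=\sum_{k=0}^n\Pi^kR_g$. By (4), $R_g\le V\le(n+1)R_g$ and
$$V-\Pi V=(1-\theta(f))\sum_{k=0}^n\Pi^k(e^{g_u}s_u).$$
The right side is nonnegative, and it is bounded away from zero on $K$. Also $V$ is bounded on $K$. Therefore $e^{t\varphi_N}\Pi V\le V$ for small $t>0$, and so $T_{g+t\varphi_N}V\le V$. Since $0<\nu(V)<\infty$, Lemma 2(i) gives $\nu(R_{g+t\varphi_N})\le1$. Thus $\lambda(f+t\varphi_N)\le\lambda(f)$, and equality follows by monotonicity. □

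Below, $|\cdot|$ applied to a subset of the line denotes Lebesgue measure.

**Proposition 2.** *For $c\in C_b$ and $\varepsilon>0$,*
$$\big|\{t\in[0,\varepsilon]:\ \gamma(c+t\varphi_N)\text{ is not recurrent}\}\big|\to0\qquad(N\to\infty),$$
*uniformly for $\gamma$ in compact subsets of $(0,\infty)$. In particular, recurrent functions are dense in $C_b$.*

*Proof.* Denote the displayed set by $D$. The function $\psi(t)=\lambda(\gamma(c+t\varphi_N))$ is nondecreasing and $\gamma$-Lipschitz. By Lemma 5 its derivative vanishes almost everywhere on $D$. Hence $\psi(\varepsilon)-\psi(0)\le\gamma(\varepsilon-|D|)$. By (5), the left side tends to $\gamma\varepsilon$, locally uniformly in $\gamma$. □

## 5 The Bellman equation for generic costs

A *cost class* is a nonempty closed set $\mathcal C\subset C_b$ such that $\mathcal C+C_c(E)\subset\mathcal C$. It is a complete metric space. Examples are $C_b$ itself, the costs having a limit at infinity, and $c_0+C_0(E)$ for a fixed $c_0\in C_b$.

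**Theorem 1.** *Assume (A1)–(A5), and let $\mathcal C$ be a cost class. There is a dense $G_\delta$ set $\mathcal C_*\subset\mathcal C$ such that, for every $c\in\mathcal C_*$ and every $\gamma>0$, equation (2) has a solution with $\lambda=\lambda(\gamma c)$ and with $w$ locally bounded and lower semicontinuous. If the bound in (A4) holds for all $a\in U$, then $w$ is continuous.*

*If in addition (B1) or (B2) holds, then $\lambda(\gamma c)$ is the optimal value of (1) for every initial state, and every selector in (2) is optimal among all admissible controls.*

*Proof.* **Step 1. The set $\mathcal C_*$.** For a probability measure $\mu$ define
$$\rho_\mu(f)=\inf\{\lambda_{\mu,j}(f-\varphi):\ j\ge1,\ \varphi\in C_c(E)\}\in[-\infty,\infty).$$
This functional is upper semicontinuous and satisfies $\rho_\mu\le\lambda_{\mu,j}$ for all $j$. It does not change when an element of $C_c(E)$ is added to $f$. Let
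$$\mathcal O_{\mu,j,k}=\{c\in\mathcal C:\ \rho_\mu(\gamma c)<\lambda_{\mu,j}(\gamma c)\ \text{ for all }\gamma\in[1/k,k]\}.$$
This set is open, by semicontinuity and compactness of $[1/k,k]$.

It is also dense. Given $c\in\mathcal C$ and $\varepsilon>0$, (5) shows that for large $N$ and all $\gamma\in[1/k,k]$,
$$\lambda_{\mu,j}\big(\gamma(c+\varepsilon\varphi_N)\big)>\lambda_{\mu,j}(\gamma c)\ge\rho_\mu(\gamma c)=\rho_\mu\big(\gamma(c+\varepsilon\varphi_N)\big).$$
By Baire's theorem, the intersection $\mathcal C_*$ of these sets over $\mu\in\mathcal M$ and $j,k\ge1$ is a dense $G_\delta$.

Fix $c\in\mathcal C_*$ and $\gamma>0$, and write $f=\gamma c$ and $g=f-\lambda(f)$. Then
$$\rho_\mu(f)<\lambda_{\mu,j}(f)\qquad\text{for all }\mu\in\mathcal M,\ j\ge1.\tag{8}$$

**Step 2. A weak limit of solutions.** By Proposition 2 there are recurrent $f_n\to f$ in $C_b$. Put $g_n=f_n-\lambda(f_n)$ and $V_n=R_{g_n}$. Then $\|g_n-g\|\to0$ and $V_n=T_{g_n}V_n$. By Lemma 3 the sequence $(V_n)$ is uniformly bounded on each set $K_N=\operatorname{supp}\varphi_N$.

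Let $\pi$ be a mixture, with positive weights, of the laws $P^a(x,\cdot)$ over a countable dense subset of $E\times U$. By (A3), every $P^a(x,\cdot)$ is absolutely continuous with respect to $\pi$. After passing to a diagonal subsequence, there is a locally bounded Borel function $\bar V\ge0$ such that $1_{K_N}V_n\to1_{K_N}\bar V$ weak-star in $L^\infty(\pi)$ for every $N$. Consequently
$$P^a(1_{K_N}V_n)(x)\to P^a(1_{K_N}\bar V)(x)\tag{9}$$
for all $x$ and $a$. By (A3) the convergence is uniform in $a$. It follows that $\liminf_nV_n\ge T_g(1_{K_N}\bar V)$. Letting $N\to\infty$, we get
$$V:=T_g\bar V\le\liminf_nV_n<\infty.\tag{10}$$

**Step 3. An integrable majorant.** Fix $x$, and let $a$ attain the minimum in $T_g\bar V(x)$. By Lemma 2(iv), Fatou's lemma and (9), we have $P^a(1_{K_N}R_g)(x)\le P^a\bar V(x)$ for every $N$. Hence $P^aR_g(x)<\infty$ by (10).

Take the measure $\mu\in\mathcal M$ associated with $(x,a)$ in (A5). Apply the second inequality of (A5), with the selector $u$ of Lemma 3. It gives $\mu(R_g)<\infty$. Thus $g\in\mathcal G_{\mu,j}$ for some $j$, that is, $\lambda_{\mu,j}(f)\le\lambda(f)$.

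Now (8) yields $\rho_\mu(f)<\lambda(f)$. So there are $\varphi\in C_c(E)$, $\delta>0$ and $j'$ with $g-\varphi+\delta\in\mathcal G_{\mu,j'}$. The function $L=R_{g-\varphi+\delta}$ is $\mu$-integrable, and the first inequality of (A5) gives
$$P^aL(x)<\infty.\tag{11}$$

By Lemmas 2(iii) and 3 there is $B\ge1$ such that $V_n\le BL$ on $\operatorname{supp}\varphi$ for all $n$. Let $n$ be so large that $g_n\le g+\delta$. We show by induction on $k$ that $S_{g_n}^k0\le BL$ on $E$. On $\operatorname{supp}\varphi$ this follows from $S_{g_n}^k0\le V_n$. Outside this set, the induction hypothesis and $B\ge1$ give
$$S_{g_n}^{k+1}0\le S_{g_n}(BL)\le B\,S_{g-\varphi+\delta}L=BL.$$
Therefore $V_n\le BL$ on $E$ for all large $n$.

**Step 4. Passage to the limit.** For the same $x$ and $a$, and large $n$,
$$V_n(x)\le e^{g_n(x,a)}\big[P^a(1_{K_N}V_n)(x)+B\,P^a(1_{E\setminus K_N}L)(x)\big].$$
Let $n\to\infty$ and then $N\to\infty$. By (9) and (11),
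$$\limsup_nV_n(x)\le e^{g(x,a)}P^a\bar V(x)=V(x).$$
The subsequence was fixed in Step 2 and $x$ is arbitrary. Together with (10), this shows that $V_n\to V$ pointwise and locally boundedly. Hence $V=\bar V$ $\pi$-almost everywhere, and $V=T_gV$.

Moreover $V\ge R_g$, so $w=\ln V$ is a locally bounded solution of (2). It is lower semicontinuous, because $V$ is the increasing limit of the continuous functions $T_g(V\wedge k)$.

Suppose the bound in (A4) holds for all $a$, and let $u$ be a selector in $V=T_gV$. Since $\nu(V)\le1$ by Fatou's lemma, $\nu_n^u(V)<\infty$ as in Lemma 3. On $K\times U$ we have
$$P^a(V-V\wedge k)(x)\le M\nu_n^u(V-V\wedge k)\to0.$$
Thus $T_g(V\wedge k)\to V$ locally uniformly, and $w$ is continuous. The assertions about optimality follow from Proposition 1. □

**Remark 2.** Take $\mathcal C=c_0+C_0(E)$. Under (A1)–(A5), any bounded continuous cost can be corrected by one arbitrarily small function of the state, vanishing at infinity, so that (2) becomes solvable for all $\gamma>0$.

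**Theorem 2.** *Assume (A1)–(A4), and let $\mathcal C$ be a cost class. For each $c$ in a dense $G_\delta$ subset of $\mathcal C$, the set of $\gamma>0$ for which $\gamma c$ is not recurrent is meagre and Lebesgue null. For every other $\gamma$, formula (7) solves (2).*

*Suppose also that $P^a(x,\cdot)\ll\sum_k\nu(P^u)^k$ for all $x$, $a$ and $u$. Then, whenever $\gamma c$ is recurrent, the solution with $\lambda=\lambda(\gamma c)$ is unique up to an additive constant.*

*Proof.* Let
$$D_k(c)=\{\gamma\in[1/k,k]:\ \theta(\gamma c)\le1-1/k\}.$$
The set of pairs $(c,\gamma)$ with $\gamma\in D_k(c)$ is closed. By compactness, an open set containing $D_k(c)$ also contains $D_k(c')$ for all $c'$ near $c$. Hence $\{c\in\mathcal C:|D_k(c)|<1/l\}$ is open for each $l\ge1$. It is dense, because Proposition 2 and Fubini's theorem give
$$\int_0^\varepsilon|D_k(c+t\varphi_N)|\,dt\to0\qquad(N\to\infty).$$
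For $c$ in the intersection of these sets, every $D_k(c)$ is a closed null set and hence nowhere dense. Their union is the exceptional set.

For uniqueness, let $g=\gamma c-\lambda(\gamma c)$ and let $V=T_gV$ be positive and finite. By the proof of Proposition 1(b) we may normalize $\nu(V)=1$. Then $\Delta=V-R_g\ge0$ and $\nu(\Delta)=0$. For a selector $u$ in $V=T_gV$,
$$e^{g_u}P^u\Delta\le V-T_gR_g=\Delta.$$
Thus $\nu(P^u)^k\Delta=0$ for all $k$, and so $P^a\Delta(x)=0$ for all $(x,a)$. Therefore $V=T_gV=T_gR_g=R_g$. □

Without control there is no exceptional set. The following corollary is the analogue in our setting of the density theorem of [5].

**Corollary 1.** *Assume (A1)–(A4), with $U$ a single point. For each $c$ in a dense $G_\delta$ subset of any cost class, (7) solves the multiplicative Poisson equation (2) for every $\gamma>0$.*

*Proof.* Let $g,g'\in\mathcal G_{\nu,1}$ and $0<\alpha<1$. By (4) and Hölder's inequality, $V=R_g^\alpha R_{g'}^{1-\alpha}$ satisfies $T_{\alpha g+(1-\alpha)g'}V\le V$. By (6), $\mathcal G_{\nu,1}$ is convex, and so is the functional $\lambda(\cdot)$.

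Carry out Step 1 above with $\mathcal M=\{\nu\}$. For $c\in\mathcal C_*$ and $f=\gamma c$, (8) and monotonicity give $\lambda(f-t_0\varphi_N)<\lambda(f)$ for some $N$ and $t_0>0$. By convexity, $\lambda(f+t\varphi_N)>\lambda(f)$ for all $t>0$. Lemma 5 shows that $f$ is recurrent. □

## 6 Remarks on assumptions and examples

We first give three classes of models satisfying (A1)–(A5).

**Example 1 (denumerable models).** Let $E$ be countable, let $P^a(x,\{y\})$ be continuous in $a$, and let the chain be irreducible under each stationary control. Fix $z\in E$. Then (A1)–(A3) hold with $\nu=\delta_z$ and $s(x,a)=P^a(x,\{z\})$.

For $y\in E$, apply Lemma 1 to the analogous minorization by $\delta_y$, with $K=\{z\}$. It gives $\nu_{n+1}^u(\{y\})\ge\kappa$ for all $u$. Hence $\nu_{n+2}^u\ge\kappa P^{u(y)}(y,\cdot)$, which proves (A4).

If $U$ is finite or countable, (A5) holds with $\mathcal M$ the family of all transition laws. If $U$ is arbitrary and every transition law has finite support, it holds with $\mathcal M$ the family of uniform distributions on finite sets.

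**Example 2 (exponential or heavier tails).** Let $x_{n+1}=G(x_n,a_n)+\xi_n$ in $\mathbb R^d$, with $G$ continuous. Let the $\xi_n$ be i.i.d. with law $\nu$, whose density is positive and has an $\alpha$-Lipschitz logarithm. Laplace, logistic and Student noises are of this type. Then
$$e^{-\alpha|G(x,a)|}\nu\le P^a(x,\cdot)\le e^{\alpha|G(x,a)|}\nu.$$
So (A1)–(A5) hold with $\mathcal M=\{\nu\}$, and (A4) holds for all $a$.

**Example 3 (Gaussian noise).** Let $x_{n+1}=Ax_n+b(x_n,a_n)+\xi_n$, with $A$ invertible, $b$ bounded and continuous, and $\xi_n$ i.i.d. standard normal. Conditions (A1)–(A3) hold with $\nu$ uniform on the unit ball. Let $\mu_j$ be the average of the laws $N(z,I)$ over $|z|\le j$. Averaging over the unit ball about $z$ and using Jensen's inequality gives $N(z,I)\le M_j\mu_j$ for $|z|\le j-1$.

We also have $N(z,I)\le M_j'\nu_2^u$ for all $|z|\le j$ and all $u$. Indeed, the densities of $x_1$ and $x_2$ under $P_\nu^u$ are bounded below on compact sets, uniformly in $u$. Put $r=j+\|b\|+1$. If $|y|\ge r$ and $\big|Ax-ry/|y|\big|\le1$, then
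$$|y-Ax-b(x,u(x))|\le|y|-j\le|y-z|.$$
These points $x$ fill a set of fixed volume inside a fixed compact set. This proves the bound on the density for $|y|\ge r$, and the lower bound on the density of $x_2$ covers $|y|\le r$. Thus (A4) holds for all $a$, and (A5) holds with $\mathcal M=\{\mu_j\}$.

We now turn to the limits of the results. Consider
$$E=\{0\}\cup\{(k,i):\ k\ge0,\ 1\le i\le L_k\}.$$
From $(k,i)$ with $i<L_k$ the process moves to $(k,i+1)$ or to $0$, each with probability $1/2$. From $(k,L_k)$ it moves to $0$. From $0$ it moves to $(k,1)$ with probability $p_k(a)>0$, and otherwise stays at $0$. We require $p_*(a):=1-\sum_kp_k(a)\ge1/2$. Then $P^a(x,\{0\})\ge1/2$ everywhere, so (B1) holds.

Put $c_{k,i}=\min_ac((k,i),a)$ and
$$t_{k,i}(\lambda)=2^{-i}\exp\sum_{j=1}^i(\gamma c_{k,j}-\lambda),\qquad Z_k(\lambda)=\sum_{i<L_k}t_{k,i}(\lambda)+2t_{k,L_k}(\lambda).$$
Solving (2) backwards along the $k$-th branch gives $e^{w(k,1)-w(0)}=Z_k(\lambda)$. A solution can therefore exist only if $H(\lambda)=1$ for some $\lambda$, where
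$$H(\lambda)=\inf_ae^{\gamma c(0,a)-\lambda}\Big[p_*(a)+\sum_kp_k(a)Z_k(\lambda)\Big].\tag{12}$$
The function $H$ is nonincreasing.

**Example 4 (genericity cannot be omitted; compare [4], [12]).** Take no control, $L_k=k+1$, $p_k=\frac14L_k^{-3}$, $c(0)=0$ and $c=1$ elsewhere. Conditions (A1)–(A5) hold. We have $H(\lambda)=\infty$ for $\lambda<\gamma-\ln2$, while
$$H(\gamma-\ln2)=2e^{-\gamma}(1+\pi^2/24).$$
Hence (2) has no solution for any $\gamma\ge2$.

Without (A5), failure can persist under all small changes of the cost.

**Theorem 3.** *There is a denumerable model with $U=[0,1]$, irreducible under every stationary control and satisfying (A1)–(A4) and $P^a(x,\{0\})\ge1/2$, and there is $c^*\in C_b$, with the following property. For every $c\in C_b$ with $\|c-c^*\|\le1/8$, the set of $\gamma\in[1,2]$ for which (2) has no solution contains a compact set of Hausdorff dimension one.*

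*Proof.* **Step 1. The model.** For $n\ge1$ put
$$\delta_n=2^{-n-2},\qquad\eta_n=2^{-10n^3},\qquad\ell_n=\delta_n\eta_n,\qquad U_n=\eta_n\mathbb Z\cap[-4,4].$$
Set $\ell_0=1$. For $k\ge0$ let $m_k=\ell_{k+1}/8$ and $L_k=(18+k)/m_k$, which is an integer.

For $a=(a_n)\in U_*:=\prod_{n\ge1}U_n$, with the convention $a_0=0$, define
$$d_k(a)=a_k-\sum_{j>k}\delta_ja_j,\qquad p_k(a)=\exp\{-L_k(d_k(a)+8)\}.$$
Since $\sum_j\delta_j=1/4$, we have $|d_k|\le5$. The functions $p_k$ are continuous and $0<p_k\le e^{-3L_k}$.

Identify $U_*$ homeomorphically with the ternary Cantor set, and extend each $p_k$ affinely over the gaps. This gives a model of the above form with $U=[0,1]$. It satisfies (A1)–(A4) by Example 1.

Let $c^*=-12$ at the state $0$, $c^*=0$ on even branches and $c^*=1$ on odd branches. Fix $c$ with $\|c-c^*\|\le1/8$, and put $r_k=L_k^{-1}\sum_ic_{k,i}$. The sequence $r=(r_k)$ satisfies
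$$|r_0|\le\tfrac18,\qquad|r_k-r_0|\le\tfrac54,\qquad\tfrac34\le|r_n-r_{n-1}|\le\tfrac54.\tag{13}$$

**Step 2. A minimax function.** For real sequences $z=(z_k)_{k\ge0}$ with $\sup_k|z_k-z_0|\le3$ define
$$\Phi(z)=\min_{a\in U_*}\sup_{k\ge0}\,(z_k-d_k(a)),\qquad \Phi_n(z)=\min_{a_1,\dots,a_n}\max_{0\le k\le n}\Big(z_k-a_k+\sum_{k<j\le n}\delta_ja_j\Big).$$
The first minimum exists by lower semicontinuity. The term $k=0$ gives $\Phi_n\ge z_0-1$, and the choice $a_1=\dots=a_n=4$ gives $\Phi_n\le z_0+1$.

Truncating $a$ shows that $\Phi\ge\Phi_n-4\sum_{j>n}\delta_j$. Extending a minimizer for $\Phi_n$ by $a_k=4$ for $k>n$ shows that $\Phi\le\Phi_n+4\sum_{j>n}\delta_j$, since $z_k-4\le z_0-1\le\Phi_n$. Hence $\Phi_n\to\Phi$. Also $\Phi_0(z)=z_0$ and
$$\Phi_n(z)=\min_{b\in U_n}\max\{\Phi_{n-1}(z)+\delta_nb,\ z_n-b\}.$$
For $b\in U_n$ this recursion implies
$$0\le z_n-\Phi_{n-1}(z)-(1+\delta_n)b\le\ell_n\quad\Longrightarrow\quad\Phi_n(z)=z_n-b.\tag{14}$$
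Indeed, the maximum at $b$ equals $z_n-b$. A smaller grid point increases the second entry. A larger one makes the first entry at least $\Phi_{n-1}(z)+\delta_nb+\ell_n\ge z_n-b$.

**Step 3. A Cantor set of risk factors.** We construct finite unions of closed intervals $\Gamma_0=[1,2]\supset\Gamma_1\supset\cdots$. Each interval of $\Gamma_n$ will have length at least $2\ell_n/5$, and on it $\Phi_n(\gamma r)-\gamma r_n$ will be constant. Both properties hold for $n=0$.

Let $I$ be an interval of $\Gamma_{n-1}$. On $I$ the function $y_n(\gamma)=\gamma r_n-\Phi_{n-1}(\gamma r)$ is affine with slope $r_n-r_{n-1}$, and $|y_n|\le7/2$. Extend it affinely to the line. The conditions
$$y_n(\gamma)-(1+\delta_n)b\in[\ell_n/4,\ 3\ell_n/4],\qquad b\in\eta_n\mathbb Z,\tag{15}$$
define a periodic family of intervals. By (13), the period is at most $3\eta_n/2$, the lengths are at least $2\ell_n/5$, and the gaps are at least $\epsilon_n:=\eta_n/2$.

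Put into $\Gamma_n$ those intervals that are contained in $I$. For them $|b|\le4$, so (14) applies and the induction continues. Since $\ell_{n-1}/\eta_n\ge2^{10}$, their number is at least
$$\frac{2\ell_{n-1}/5}{3\eta_n/2}-2\ \ge\ q_n:=\frac{\ell_{n-1}}{8\eta_n}.$$

Let $\Gamma=\bigcap_n\Gamma_n$. We use the following bound [9, Example 4.6]. If each interval of level $n-1$ contains at least $q_n\ge2$ intervals of level $n$, separated by gaps of at least $\epsilon_n$, where $\epsilon_n>0$ decreases strictly, then
$$\dim_H\Gamma\ge\liminf_n\frac{\log_2(q_1\cdots q_{n-1})}{-\log_2(q_n\epsilon_n)}.$$
Here both numerator and denominator equal $10(n-1)^3+O(n^2)$. Thus $\dim_H\Gamma=1$.

**Step 4. Insensitivity of $\Phi$.** Fix $\gamma\in\Gamma$, and let $z=\gamma r$ and $m=(m_k)$. We claim that
$$\Phi(z+m)=\Phi(z)=\Phi(z-m).\tag{16}$$
Let $z'=z\pm m$, which lies in the domain of $\Phi$ by (13). We show by induction that $|\Phi_n(z')-\Phi_n(z)|\le m_n$. This is clear for $n=0$.

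If it holds for $n-1$, replacing $z$ by $z'$ changes $z_n-\Phi_{n-1}(z)$ by at most $m_n+m_{n-1}\le\ell_n/4$. By (15), implication (14) applies to $z$ and $z'$ with the same $b$. Hence $\Phi_n(z')-\Phi_n(z)=\pm m_n$. Letting $n\to\infty$ proves (16).

**Step 5. The function $H$ omits the value 1.** Put $\lambda^*=\Phi(z)-8-\ln2$. Since $|\Phi(z)|\le5/4$,
$$-17\le\gamma c(0,a)-\lambda^*\le-1\qquad\text{for all }a.\tag{17}$$
For $a\in U_*$ we have
$$p_k(a)\,t_{k,L_k}(\lambda)=\exp\big\{L_k\big(z_k-d_k(a)-\Phi(z)+\lambda^*-\lambda\big)\big\}.\tag{18}$$

At $\lambda=\lambda^*$ the ratios $t_{k,i}/t_{k,i-1}=e^{\gamma c_{k,i}-\Phi(z)+8}$ exceed $2$. Therefore $Z_k(\lambda^*)\le3t_{k,L_k}(\lambda^*)$. Choose $a$ attaining $\Phi(z+m)$. By (16), $z_k-d_k(a)-\Phi(z)\le-m_k$ for all $k$. Then (17) and (18) give
$$H(\lambda)\le H(\lambda^*)\le e^{-1}\Big(1+3\sum_{k\ge0}e^{-18-k}\Big)<1\qquad\text{for }\lambda\ge\lambda^*.$$

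Now let $\lambda<\lambda^*$ and $a\in U_*$. By (16), $\sup_k(z_k-m_k-d_k(a))\ge\Phi(z)$. So for some $k$,
$$z_k-d_k(a)-\Phi(z)+\lambda^*-\lambda\ge m_k.$$
By (18), the bracket in (12) is at least $e^{18}$. The same bound holds in the gaps of $U_*$, where the bracket is a convex combination of its values at the endpoints. By (17), $H(\lambda)\ge e>1$.

Thus $H$ never equals $1$, and (2) has no solution for any $\gamma\in\Gamma$. □

**Remark 3.** A condition such as (B1) or (B2) is needed in the optimality statements, even for generic costs. Consider an uncontrolled chain that goes from $0$, with probability $k^{-3}/4$ for $k\ge1$, along a deterministic path of $2k$ states and back to $0$. With the remaining probability it stays at $0$. This chain is positive recurrent and satisfies (A1)–(A5).

Let $c=1$ on the first half of each path and $c=0$ elsewhere. Following one long path shows that $J_0^\gamma=\gamma$. On the other hand, with the minorization of Example 1 at $z=0$ we have $R_{\gamma c-\gamma/2}(0)=e^{-\gamma/2}$, so $\lambda(\gamma c)\le\gamma/2$. The strict inequality $\lambda(\gamma c)<J_0^\gamma$ persists for all costs at distance less than $1/4$ from $c$.
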